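\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Proof of the Minimax Rate for\\ Heterogeneous Treatment Effects under Random Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao and Han studied how accurately a heterogeneous treatment effect (HTE) can be estimated when it is smoother than the baseline and the covariate densities are restricted only by a bound on their ratio. We give a short proof of their random design theorem that uses only first moments of the design. For the upper bound, a space-filling curve turns an arbitrary covariate law into the uniform law on a circle, where close pairs can be read off from the spacings. For the lower bound, one explicit hypercube of hypotheses yields every term of the rate. The proof removes all logarithmic factors, and its estimator does not need to know the density ratio. It also supplies a term that the original statement misses when the overlap is very poor and the noise is small.
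\end{abstract}

\tableofcontents

\section{Introduction and Main Results}
The effect of a treatment often varies with the covariates more smoothly than the outcome itself does. Gao and Han \cite{GH20} quantified what an estimator can gain from this. This paper gives a simpler proof of their main result, the minimax rate under random design \cite[Theorem 2]{GH20}. Their preliminary result on fixed grids is not treated here.

There are $n$ control units and $n$ treated units, with covariates $X_i^0,X_i^1\in[0,1]^d$ and outcomes
\begin{align*}
Y_i^0=\mu_0(X_i^0)+\varepsilon_i^0,\qquad Y_i^1=\mu_0(X_i^1)+\tau(X_i^1)+\varepsilon_i^1,\qquad i\in[n].
\end{align*}
The HTE $\tau$ is to be estimated, and the baseline $\mu_0$ is a nuisance. We keep the assumptions of \cite{GH20}.

\begin{assumption}[Baseline and HTE functions]\label{assu:smooth}
$\mu_0\in\calH_d(\beta_\mu)$ and $\tau\in\calH_d(\beta_\tau)$, where $0<\beta_\mu\le\beta_\tau\le1$.
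\end{assumption}

\begin{definition}[H\"older ball]
Fix $L>0$. For $\beta\in(0,1]$, a function $f:\bR^d\to\bR$ lies in $\calH_d(\beta)$ if it vanishes outside $[0,1]^d$ and $|f(x)-f(y)|\le L\|x-y\|^\beta$ for all $x,y$. In particular, $|f|\le L$.
\end{definition}

\begin{assumption}[Covariates]\label{assu:design}
The samples $(X_i^0)_{i\in[n]}$ and $(X_i^1)_{i\in[n]}$ are independent, and are i.i.d.\ from unknown densities $g_0$ and $g_1$ on $[0,1]^d$ with $g_0/\kappa\le g_1\le\kappa g_0$.
\end{assumption}

\begin{assumption}[Noise]\label{assu:noise}
The errors are independent of one another and of the covariates. Each has mean $0$ and variance $\sigma^2$, where $\sigma\ge0$.
\end{assumption}

In \cite{GH20}, the worst-case functions are chosen after the covariates have been drawn. This is explained in Section 5 of that paper and used in its lower bound. With $\bX$ denoting all $2n$ covariates, the minimax risk is therefore
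\begin{align}\label{eq:risk}
R\triangleq\inf_{\hat\tau}R(\hat\tau),\qquad R(\hat\tau)\triangleq\sup_{g_0,g_1}\bE\Big[\sup_{\mu_0,\tau}\bE_{\mu_0,\tau}\big[\|\hat\tau-\tau\|_{L_1(g_0)}\,\big|\,\bX\big]\Big].
\end{align}
The outer supremum also runs over the noise laws, and all our lower bounds use Gaussian noise. The risk with both suprema outside the expectation is treated in Section \ref{sec:discussion}. Put $D\triangleq d/\beta_\mu+d/\beta_\tau$ and
\begin{align*}
\delta_1\triangleq\Big(\frac{\kappa}{n^2}\Big)^{\frac1D},\qquad
\delta_2\triangleq\Big(\frac{\kappa\sigma^2}{n^2}\Big)^{\frac1{2+D}},\qquad
\delta_3\triangleq\Big(\frac{\kappa\sigma^2}{n}\Big)^{\frac{\beta_\tau}{2\beta_\tau+d}},\qquad
\delta_4\triangleq\Big(\frac{\kappa}{n}\Big)^{\frac{\beta_\tau}{d}}.
\end{align*}

\begin{theorem}[Random Design]\label{thm:main}
Let Assumptions \ref{assu:smooth}--\ref{assu:noise} hold. For all $1\le\kappa\le n$ and $\sigma\ge0$,
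\begin{align*}
R\asymp1\wedge(\delta_1+\delta_2+\delta_3+\delta_4),
\end{align*}
with constants that depend only on $d$ and $L$.
\end{theorem}

The rate stated in \cite[Theorem 2]{GH20} is $\delta_1+\delta_2+\delta_3$, up to powers of $\log n$. Theorem \ref{thm:main} is sharp up to constants for all parameter values, so it implies that statement in every regime where the statement is true. It makes two corrections, and both are necessary. The truncation at $1$ only records that the zero estimator has risk at most $L$. The term $\delta_4$ satisfies
\begin{align*}
\delta_4\le\delta_1\iff\kappa\le n^{1-\beta_\mu/\beta_\tau},\qquad\qquad\delta_4\le\delta_3\iff\sigma\ge\delta_4,
\end{align*}
so it matters only if the overlap is very poor and the noise is small. To see that it is needed there, take $\kappa=n$, $\sigma=0$, $g_0\equiv1$, and $g_1=1/n$ on half of the cube. With probability $(1-\frac1{2n})^n\ge\frac12$, that half contains no treated unit. The risk is thus of constant order, although $\delta_1+\delta_2+\delta_3=n^{-1/D}\to0$. (In this corner, the tuning parameters chosen in \cite{GH20} violate the hypothesis $m_1\ge\kappa m_2$ of their Theorem 5.)

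\subsection{Related works}
The only earlier proof that we know of is the original one \cite{GH20}. Its upper bound analyzes a two-stage nearest-neighbor rule. It uses a Hardy--Littlewood-type maximal inequality for small densities, Chernoff bounds for the matching distances, and a degree bound in nearest-neighbor graphs for reused observations. Its lower bound has a separate argument for each term, and involves a H\"older extension lemma, high-probability estimates on the design, and Fano's inequality over a Gilbert--Varshamov packing. None of these tools is used below. We do keep two ideas of \cite{GH20}: badly matched units should be discarded, and a baseline that vanishes at the controls can cancel $\tau$ at most treated units. Our hypotheses \eqref{eq:baseline} are a closed-form version of those in their Fano argument.

The ingredients of our upper bound also have precedents. Matching points along a space-filling curve goes back to \cite{BP83}, and the Hilbert curve is combined with a quantile transform in \cite{GC15,LMXY22}. Choosing an estimator to minimize an error bound given the design is the approach of \cite{SY78} and, for treatment effects, of \cite{AK21}. Optimal matching of a subset of the units appears in \cite{Ros12}. Our contribution is to combine these ideas so that the whole analysis reduces to the means of uniform spacings.

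Unusually close pairs also drive variance estimation under random design \cite{RLTV08,SGWH20,AL26}. Minimax rates for the HTE with a smooth propensity score are studied in \cite{KBRW24,HL26,LN26}. These three papers allow higher smoothness, but they treat the overlap and the noise level as constants and need conditions on the design density, so they do not cover Theorem \ref{thm:main}.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. The norm $\|\cdot\|$ is Euclidean, and $\TV$ is the total variation distance. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $L$. The \emph{left half} of $[0,1]^d$ is its part with first coordinate below $1/2$. For a cube $Q$, its \emph{core} $Q^\circ$ is the concentric cube with half the side length.

\subsection{Organization}
Section \ref{sec:random} presents the estimator and the hypotheses for the lower bound. Section \ref{sec:discussion} discusses the other order of supremum and expectation. Appendices \ref{app:aux}--\ref{app:lemma} contain the complete proof of Theorem \ref{thm:main}. Appendix \ref{app:uncond} is needed only for Section \ref{sec:discussion}.

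\section{Random Design}\label{sec:random}
Both bounds come from one count. To estimate $\tau(x)$ with accuracy $\delta$, we can use the treated units that lie within $\delta^{1/\beta_\tau}$ of $x$ and within $\delta^{1/\beta_\mu}$ of a control. Where $g_0=1$ and $g_1=1/\kappa$, about $\Lambda(\delta)$ such units are available and about $K(\delta)$ are needed, with
\begin{align*}
\Lambda(\delta)\triangleq\frac{n\delta^{d/\beta_\tau}}{\kappa}\big(1\wedge n\delta^{d/\beta_\mu}\big),\qquad K(\delta)\triangleq1\vee\frac{\sigma^2}{\delta^2}.
\end{align*}
Equating either of the two branches of $\Lambda$ with either of the two branches of $K$ gives exactly $\delta_1,\dots,\delta_4$. Hence $\delta_\star\triangleq\max_i\delta_i$ satisfies
\begin{align}\label{eq:balance}
\Lambda(\delta_\star)=K(\delta_\star),\qquad\Lambda(\delta)\le K(\delta)\quad\text{for }0<\delta\le\delta_\star.
\end{align}
This is all that the proof uses about the rate.

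\subsection{Estimator Construction}
A \emph{matching} is a set $M\subseteq[n]^2$ of (control, treated) pairs in which no unit occurs twice. For a nonempty matching and a point $x$, define an estimate of $\tau(x)$ and a bound on its error by
\begin{align*}
\hat\tau_M&\triangleq\frac1{|M|}\sum_{(i,j)\in M}(Y_j^1-Y_i^0),\\
B(x,M)&\triangleq\frac L{|M|}\sum_{(i,j)\in M}\Big(\|X_j^1-X_i^0\|^{\beta_\mu}+\|X_j^1-x\|^{\beta_\tau}\Big)+\sigma\sqrt{\frac2{|M|}}.
\end{align*}
For the empty matching, set $\hat\tau_\emptyset\triangleq0$ and $B(x,\emptyset)\triangleq L$. Algorithm \ref{alg} uses the matching with the best bound. For each value of $|M|$ this is an assignment problem, and $\kappa$ plays no part in it.

\begin{algorithm}[ht]
\caption{Best-Matching Estimator}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} both samples, the constants $(L,\beta_\mu,\beta_\tau,\sigma)$, a point $x\in[0,1]^d$.
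\STATE Let $M(x)$ minimize $B(x,M)$ over all matchings, with ties broken in a fixed order.
\STATE {\bfseries Output:} $\hat\tau(x)=\hat\tau_{M(x)}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
The estimator of Algorithm \ref{alg} satisfies $R(\hat\tau)\le L$ and, for all integers $k,s\ge1$,
\begin{align}\label{eq:upper}
R(\hat\tau)\lesssim\Big(\frac1{ns}\Big)^{\frac{\beta_\mu}d}+\Big(\frac{\kappa ks}n\Big)^{\frac{\beta_\tau}d}+\frac\sigma{\sqrt k}.
\end{align}
Consequently, $R(\hat\tau)\lesssim1\wedge\delta_\star$.
\end{theorem}

Because the algorithm minimizes $B$, it is enough to exhibit one good matching, and we may use the unknown densities to find it. For uniform points on a circle this is easy. Walk away from $x$ until $ks$ adjacent control--treated pairs have been passed, and keep the tightest pair out of every $s$. The walk has length about $\kappa ks/n$, and the kept gaps have length about $1/(ns)$. The next lemma transfers this computation to an arbitrary law on the cube.

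\begin{lemma}\label{lem:circle}
Let $g$ be a probability law on $[0,1]^d$, and let $U$ be uniform on $[0,1)$. There is a $1$-periodic Borel map $\varphi:\bR\to[0,1]^d$ with $\varphi(U)\sim g$ such that
\begin{align*}
\bE\|\varphi(U+W')-\varphi(U+W)\|^\beta\lesssim\big(\bE[W'-W]\big)^{\beta/d}
\end{align*}
for all $\beta\in(0,1]$ and all random pairs $0\le W\le W'\le1$ independent of $U$.
\end{lemma}

\subsection{Minimax Lower Bound}
\begin{theorem}\label{thm:lower}
Every estimator satisfies $R(\hat\tau)\gtrsim1\wedge\delta_\star$. This already holds for Gaussian noise and one known pair of densities $(g_0,g_1)$.
\end{theorem}

Let $\ell\triangleq L\wedge1$, and let $\rho(x)\triangleq\min_i\|x-X_i^0\|$ be the distance to the controls. With a nonnegative HTE $\tau$ we pair the baseline
\begin{align}\label{eq:baseline}
\mu_0=-\big(\tau\wedge\ell\rho^{\beta_\mu}\big),\qquad\text{so that}\qquad\mu_0(X_i^0)=0,\qquad\mu_0+\tau=\big(\tau-\ell\rho^{\beta_\mu}\big)_+.
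\end{align}
A bump of $\tau$ of height $\ell\delta$ is then seen only by treated units within $\delta^{1/\beta_\mu}$ of a control. These are the units counted by $\Lambda(\delta)$. Assouad's method tests one bump at a time, so only their expected number is needed.

\section{Further Discussions}\label{sec:discussion}
The risk is displayed in Section 1 of \cite{GH20} without explicit conditioning, so it could also be read as
\begin{align*}
R'\triangleq\inf_{\hat\tau}\sup_{g_0,g_1,\mu_0,\tau}\bE\|\hat\tau-\tau\|_{L_1(g_0)},
\end{align*}
where the expectation includes the covariates. Since $R'\le R$, Theorem \ref{thm:upper} still applies. Neither our proof of Theorem \ref{thm:lower} nor the lower bound proof in \cite{GH20} applies, because their baselines depend on $\bX$. The following supplement shows that the rate survives, up to one logarithm, if $\kappa$ is bounded away from $1$. It also shows that the rate can fail at $\kappa=1$.

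\begin{proposition}\label{prop:uncond}
For all $1\le\kappa\le n$ and $\sigma\ge0$,
\begin{align*}
\frac{\log(\kappa\wedge2)}{\log(en)}\,(1\wedge\delta_\star)\lesssim R'\lesssim1\wedge\delta_\star.
\end{align*}
If $\kappa=1$ and $\sigma\le1$, then $R'\lesssim n^{-\beta_\tau/(2\beta_\tau+d)}$. This is polynomially smaller than $\delta_1$ when $d/\beta_\mu>4+d/\beta_\tau$.
\end{proposition}

We do not know whether the factor $\log(en)$ is necessary. Like the theorem of \cite{GH20}, our results are confined to $\beta_\tau\le1$. A space-filling curve preserves closeness but not polynomial structure, so Lemma \ref{lem:circle} does not capture higher smoothness.

\appendix

\section{Auxiliary Lemmas}\label{app:aux}
We use three classical facts.

\begin{lemma}[Hilbert curve; see Section 2 and Theorem 2.1 in the arXiv version of \cite{HO16}]\label{lem:hilbert}
There is a surjection $H:[0,1]\to[0,1]^d$ with $\|H(u)-H(u')\|\le2\sqrt{d+3}\,|u-u'|^{1/d}$ for all $u,u'$.
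\end{lemma}

\begin{lemma}[Uniform spacings]\label{lem:spacing}
Let $V_{(1)}<\dots<V_{(n)}$ be the order statistics of $n$ independent uniform points in $[0,1]$. Then $\bE V_{(j)}=j/(n+1)$, and the minimum of any $s$ prescribed spacings has mean $1/(s(n+1))$.
\end{lemma}
Indeed, the $n+1$ spacings are uniform on a simplex. Hence each has mean $1/(n+1)$, and $s$ prescribed ones all exceed $t$ with probability $(1-st)_+^n$.

\begin{lemma}[Two-point testing; see Chapter 2 of \cite{Tsy09}]\label{lem:test}
If $F,F'\ge0$ and $F+F'\ge c$ pointwise, then $\bE_PF+\bE_{P'}F'\ge c\,(1-\TV(P,P'))$. If $P,P'$ are Gaussian with covariance $\sigma^2I$, $\sigma>0$, and their means differ by $\Delta$, then $\TV(P,P')\le\|\Delta\|/(2\sigma)$.
\end{lemma}
The first claim follows by integrating against $P\wedge P'$, and the second is Pinsker's inequality.

\section{Proof of Main Theorems}
Since $\delta_\star\le\sum_i\delta_i\le4\delta_\star$, Theorems \ref{thm:upper} and \ref{thm:lower} together give Theorem \ref{thm:main}.

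\subsection{Proof of Theorem \ref{thm:upper}}
For every pair $(i,j)$,
\begin{align*}
Y_j^1-Y_i^0-\tau(x)=\big(\mu_0(X_j^1)-\mu_0(X_i^0)\big)+\big(\tau(X_j^1)-\tau(x)\big)+\big(\varepsilon_j^1-\varepsilon_i^0\big).
\end{align*}
No error term is repeated within a matching, so $\bE[|\hat\tau_M-\tau(x)|\mid\bX]\le B(x,M)$ for all $M$, $\mu_0$ and $\tau$. As $M(x)$ depends only on $x$ and $\bX$, we obtain
\begin{align}\label{eq:reduce}
R(\hat\tau)\le\sup_{g_0,g_1}\bE\min_MB(X_\star,M)\le L,
\end{align}
where $X_\star\sim g_0$ is independent of $\bX$.

\paragraph{Placing the sample on a circle.} Apply Lemma \ref{lem:circle} to $g_0$, and let $U,V_1,\dots,V_n$ be independent and uniform on $[0,1)$. Modulo $1$, the points $U,U+V_1,\dots,U+V_n$ are again independent and uniform. So $X_\star\triangleq\varphi(U)$ and the points $\varphi(U+V_i)$ are i.i.d.\ from $g_0$. Independently give each $i\in[n]$ one of three labels:
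\begin{itemize}
\item label $0$, with probability $\frac12$: make $\varphi(U+V_i)$ a control covariate;
\item label $1$, with probability $\frac1{2\kappa}$: make $\varphi(U+V_i)$ a treated covariate;
\item label $2$, otherwise: draw a fresh treated covariate from the density $(\kappa g_1-g_0)/(\kappa-1)$.
\end{itemize}
Label $2$ does not occur if $\kappa=1$. Given that the label is nonzero, the covariate has density $g_0/\kappa+(g_1-g_0/\kappa)=g_1$. Complete both groups to size $n$ with fresh draws from $g_0$ and $g_1$. Then $(X_\star,\bX)$ has the law required in \eqref{eq:reduce}.

\paragraph{Choosing a matching.} Let $A_j$ be the label of the $j$-th smallest point $V_{(j)}$. The $A_j$ are i.i.d.\ and independent of $U$ and the order statistics. Extend them to an infinite i.i.d.\ sequence. Call $j$ \emph{good} if $(A_{2j-1},A_{2j})=(0,1)$. These events are independent and have probability $1/(4\kappa)$, so the $ks$-th good index $T$ has mean $4\kappa ks$.

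If $2T\le n$, split the first $ks$ good indices into $k$ consecutive groups of size $s$. In group $m\in[k]$, keep the index $j$ with the smallest gap $V_{(2j)}-V_{(2j-1)}$, and put $(W_m,W_m')\triangleq(V_{(2j-1)},V_{(2j)})$. The $k$ kept pairs form a matching. If $2T>n$, use the empty matching and put $W_m=W_m'=0$. In both cases,
\begin{align*}
\min_MB(X_\star,M)\le{}&L\mathbf 1(2T>n)+\sigma\sqrt{2/k}\\
&+\frac Lk\sum_{m=1}^k\Big(\|\varphi(U+W_m')-\varphi(U+W_m)\|^{\beta_\mu}+\|\varphi(U+W_m')-\varphi(U)\|^{\beta_\tau}\Big).
\end{align*}
Lemma \ref{lem:spacing}, applied conditionally on $(A_j)$, and Markov's inequality give
\begin{align*}
\bE[W_m'-W_m]\le\frac1{ns},\qquad\bE W_m'\le\frac{2\bE T}n=\frac{8\kappa ks}n,\qquad\bP(2T>n)\le1\wedge\frac{8\kappa ks}n\le\Big(\frac{8\kappa ks}n\Big)^{\frac{\beta_\tau}d}.
\end{align*}
The pairs $(W_m,W_m')$ and $(0,W_m')$ are independent of $U$, so Lemma \ref{lem:circle} yields \eqref{eq:upper}.

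Finally, take $k=\lceil K(\delta_\star)\rceil$ and $s=\lceil(n\delta_\star^{d/\beta_\mu})^{-1}\rceil$. The first and third terms of \eqref{eq:upper} are at most $\delta_\star$. By \eqref{eq:balance}, we have $\kappa ks/n\le4\delta_\star^{d/\beta_\tau}K(\delta_\star)/\Lambda(\delta_\star)=4\delta_\star^{d/\beta_\tau}$, so the second term is at most $4\delta_\star$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Let $g_0\equiv1$. Let $g_1=1/\kappa$ on the left half and $g_1=2-1/\kappa\in[1,\kappa]$ on the right half. Put $\delta\triangleq1\wedge\delta_\star$, and tile the left half, up to a null set, by disjoint open cubes $Q$ of side
\begin{align}\label{eq:h}
h\triangleq\frac1{4\lceil\delta^{-1/\beta_\tau}\rceil}\in\Big[\frac{\delta^{1/\beta_\tau}}8,\frac{\delta^{1/\beta_\tau}}4\Big].
\end{align}
For a vector $v$ of bits $v_Q\in\{0,1\}$, define
\begin{align*}
\psi_Q(x)\triangleq\ell\dist(x,Q^c)^{\beta_\tau},\qquad\tau_v\triangleq\sum_Qv_Q\psi_Q,\qquad\mu_v\triangleq-\big(\tau_v\wedge\ell\rho^{\beta_\mu}\big).
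\end{align*}
For $\beta\le1$, the $\beta$-th power of a distance function is $\beta$-H\"older with constant $1$. Now $\tau_v/\ell$ is the $\beta_\tau$-th power of the distance to the complement of $\bigcup_{v_Q=1}Q$, so $\tau_v\in\calH_d(\beta_\tau)$. Since $0\le\tau_v\le\ell\delta\le\ell$, we also have $|\tau_v(x)-\tau_v(y)|\le\ell(1\wedge\|x-y\|^{\beta_\tau})\le\ell\|x-y\|^{\beta_\mu}$. Taking a minimum preserves a H\"older constant, so $\mu_v\in\calH_d(\beta_\mu)$ for every $\bX$.

Let $N_Q$ be the number of treated covariates in $Q$ at which $\rho<\delta^{1/\beta_\mu}$. A union bound over the controls, together with \eqref{eq:h} and \eqref{eq:balance}, gives
\begin{align*}
\bE N_Q\le\frac{nh^d}\kappa\big(1\wedge2^dn\delta^{d/\beta_\mu}\big)\le\frac{\Lambda(\delta)}2\le\frac{K(\delta)}2.
\end{align*}
By \eqref{eq:baseline}, flipping $v_Q$ changes the means of at most $N_Q$ outcomes, each by at most $\delta$. The change $\Delta_Q$ in the mean vector does not depend on the other bits, and $\|\Delta_Q\|^2\le\delta^2N_Q$. Let $T_Q$ be the total variation distance between the two laws of the outcomes given $\bX$. It vanishes when $N_Q=0$, so Lemma \ref{lem:test} gives
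\begin{align}\label{eq:tv}
\bE T_Q\le\bE N_Q\le\frac12\quad\text{if }\sigma\le\delta,\qquad\qquad\bE T_Q\le\frac{\sqrt{\bE\|\Delta_Q\|^2}}{2\sigma}\le\frac{\delta\sqrt{\bE N_Q}}{2\sigma}\le\frac12\quad\text{if }\sigma>\delta.
\end{align}

We finish with Assouad's argument. Bound the inner supremum in \eqref{eq:risk} from below by the average over $v$, and split the loss over the cubes. For each $Q$, pair the vectors $v$ that differ only at $Q$. Since $\int_Q|\hat\tau|+\int_Q|\hat\tau-\psi_Q|\ge\int\psi_Q$, Lemma \ref{lem:test} gives
\begin{align*}
R(\hat\tau)\ge\sum_Q\frac{1-\bE T_Q}2\int\psi_Q\ge\frac14\sum_Q\int\psi_Q\ge2^{-d-8}\ell\delta.
\end{align*}
The last step holds because the cores $Q^\circ$ have total volume $2^{-d-1}$, and $\psi_Q\ge\ell(h/4)^{\beta_\tau}\ge\ell\delta/32$ on $Q^\circ$. \qed

\section{Proof of Main Lemma}\label{app:lemma}
We prove Lemma \ref{lem:circle}. Take $H$ from Lemma \ref{lem:hilbert} and set $\pi(x)\triangleq\min H^{-1}(\{x\})$, so that $H(\pi(x))=x$. The map $\pi$ is Borel, because $\{\pi\le u\}=H([0,u])$ is compact. Let $G:[0,1)\to[0,1]$ be the nondecreasing quantile function of $\pi(X)$ for $X\sim g$, with $G(0)=0$, and extend it with period $1$. Then $\varphi\triangleq H\circ G$ satisfies $\varphi(U)\sim g$.

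Fix $t\in[0,1]$. The difference $G(U+t)-G(U)$ has mean zero and is at least $-1$. It can be negative only if $U+t\ge1$, which has probability $t$. Hence $\bE|G(U+t)-G(U)|\le2t$. Given $(W,W')$, the point $U+W$ is uniform modulo $1$, and therefore
\begin{align*}
\bE|G(U+W')-G(U+W)|\le2\,\bE[W'-W].
\end{align*}
The lemma follows from the H\"older bound on $H$ and Jensen's inequality for $u\mapsto u^{\beta/d}$. \qed

\section{Proof of Proposition \ref{prop:uncond}}\label{app:uncond}
\subsection{Upper bounds}
The first upper bound follows from $R'\le R$. For the second, let $\kappa=1$, so that $g_0=g_1=g$. Partition $[0,1]^d$ into cubes $Q$ of side $h$. On each $Q$, estimate $\tau$ by the mean treated outcome minus the mean control outcome, with an empty mean set to $0$. Given that a mean has $N$ terms, it estimates the $g$-average over $Q$ of its regression function with expected error $\lesssim(N+1)^{-1/2}$. The two averages differ by the $g$-average of $\tau$ over $Q$. Since $\bE(N+1)^{-1}\le1/(ng(Q))$, the risk is
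\begin{align*}
\lesssim h^{\beta_\tau}+\sum_Q\sqrt{g(Q)/n}\le h^{\beta_\tau}+(nh^d)^{-1/2}.
\end{align*}
Take $1/h=\lceil n^{1/(2\beta_\tau+d)}\rceil$.

\subsection{Lower bound}
First let $\delta=1\wedge(\delta_3\vee\delta_4)$, so that $n\delta^{d/\beta_\tau}/\kappa\le K(\delta)$. Repeat Appendix \ref{app:lower} with $\mu_v\equiv0$ and with $N_Q$ counting all treated covariates in $Q$. Again $\bE N_Q\le K(\delta)/2$, and now the hypotheses do not depend on $\bX$. Thus $R'\gtrsim\delta$.

It remains to treat $\kappa>1$ and $\delta=1\wedge(\delta_1\vee\delta_2)$, for which $1\le n^2\delta^D/\kappa\le K(\delta)$. As in \cite{RTLV09,KBRW24}, we correlate the propensity score with the baseline. As in \cite{SGWH20,KBRW24}, we place the design on the flat tops of the bumps.

\paragraph{The functions.} Take the cubes $Q$ of side $h$ from \eqref{eq:h}. Tile each core $Q^\circ$ by cubes $q$ of side
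\begin{align*}
r\triangleq\frac h{4\lceil\delta^{1/\beta_\tau-1/\beta_\mu}\rceil}\in\Big[\frac{\delta^{1/\beta_\mu}}{64},\frac{\delta^{1/\beta_\mu}}{16}\Big].
\end{align*}
Call the cores $q^\circ$ \emph{sites}. There are $J=\frac12(2r)^{-d}\lesssim n^2$ sites, and $2h^dJ$ of them lie in each $Q$. For a cube $S$ of side $u$, let $\chi_S\triangleq1\wedge(4\dist(\cdot,S^c)/u)$, which equals $1$ on $S^\circ$. Put $\theta\triangleq\kappa\wedge2$, $\eta\triangleq\frac12\log\theta$ and $t\triangleq c\delta/\log(en)$. Draw uniform signs $v_Q$ and variables $Z_q$ with density $f(z)=e^{-|z|}/2$, all independently, and set
\begin{align*}
\tau\triangleq t\eta\sum_Qv_Q\chi_Q,\qquad\mu_0\triangleq t\sum_Qv_Q\sum_{q\subset Q}Z_q\chi_q.
\end{align*}
A sum $\sum_Sc_S\chi_S$ over disjoint cubes of side $u$ is $\beta$-H\"older with constant $4u^{-\beta}\max|c_S|$. With probability at least $15/16$, we have $\max_q|Z_q|\le\log(16J)$. On this event Assumption \ref{assu:smooth} holds, provided $c=c(d,L)\le1/5$ is small enough.

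\paragraph{The densities.} A control picks a uniformly random site with probability $1/2$, and is then placed uniformly in it. A treated unit picks a uniformly random site $q^\circ$ with probability $p\triangleq\theta/(2\kappa)\le\frac12\wedge\frac1\kappa$. It is then accepted with probability
\begin{align*}
w(Z_q),\qquad\text{where}\quad w(z)\triangleq e^{-\eta}f(z+\eta)/f(z)\in[1/\theta,1],
\end{align*}
and, if accepted, is placed uniformly in that site. All remaining units are uniform on the right half. On a site, $g_1/g_0=2pw(Z_q)\in[1/\kappa,1]$. Hence $g_1/g_0\in[1,2-1/\kappa]$ on the right half, and Assumption \ref{assu:design} holds.

\paragraph{Testing one sign.} Call a site \emph{crowded} if it is picked by a treated unit and by at least one other unit. Condition on the picks, the covariates, and the $Z_q$ of the crowded sites. These variables are jointly independent of $v$. Given them and $v$, the outcomes at different sites are independent, and those in the right half are pure noise. An uncrowded site in $Q$ that contains observations is of one of two types.
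\begin{itemize}
\item Only controls picked it. Their mean is $tv_QZ_q$, and $Z_q$ has conditional density $f$.
\item A single treated unit picked it and was accepted. Its mean is $tv_Q(Z_q+\eta)$. The conditional density of $Z_q$ is proportional to $fw$, so $Z_q+\eta$ has conditional density $f$.
\end{itemize}
Since $f$ is symmetric, neither outcome law depends on $v_Q$. Flipping $v_Q$ therefore affects only the Gaussian outcomes at the crowded sites in $Q$, whose mean vector changes by some $\Delta_Q$.

Let $N_Q$ be the number of units that picked these sites. Each of them belongs to a pair that consists of a treated unit and another unit with the same pick. Counting such pairs gives
\begin{align*}
\bE N_Q\le2\cdot2h^dJ\cdot\frac{np}J\cdot\frac nJ\le\frac{8n^2(2hr)^d}\kappa\le\frac{n^2\delta^D}{4\kappa}\le\frac{K(\delta)}2.
\end{align*}
The picks are independent of $(Z_q)$, so
\begin{align*}
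\bE\|\Delta_Q\|^2\le4t^2\,\bE(|Z_q|+1)^2\,\bE N_Q=20t^2\,\bE N_Q\le\delta^2\,\bE N_Q.
\end{align*}
Thus \eqref{eq:tv} holds under the present conditioning.

\paragraph{Conclusion.} We may clip $\hat\tau$ to $[-t\eta,t\eta]$, so that the loss never exceeds $2t\eta$. The losses on $Q$ under the two signs sum to at least $2t\eta\,g_0(Q)$, and $\sum_Qg_0(Q)=1/2$. As in Appendix \ref{app:lower}, the risk averaged over $(v,Z)$ is at least $t\eta/4$. The event that Assumption \ref{assu:smooth} fails contributes at most $2t\eta/16$. Hence $R'\ge t\eta/8$, which is the claimed bound. \qed

\begin{thebibliography}{SGWH20}

\bibitem[AK21]{AK21}
T.~B. Armstrong and M.~Koles\'ar.
Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness.
\emph{Econometrica}, 89(3), 2021.

\bibitem[AL26]{AL26}
P.~M. Aronow and P.~Lopatto.
Nearly-minimax variance estimation under rough random design.
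arXiv:2607.13170, 2026.

\bibitem[BP83]{BP83}
J.~J. Bartholdi III and L.~K. Platzman.
A fast heuristic based on spacefilling curves for minimum-weight matching in the plane.
\emph{Information Processing Letters}, 17(4), 1983.

\bibitem[GC15]{GC15}
M.~Gerber and N.~Chopin.
Sequential quasi Monte Carlo.
\emph{Journal of the Royal Statistical Society, Series B}, 77(3), 2015.

\bibitem[GH20]{GH20}
Z.~Gao and Y.~Han.
Minimax optimal nonparametric estimation of heterogeneous treatment effects.
\emph{Advances in Neural Information Processing Systems}, 33:21751--21762, 2020. arXiv:2002.06471.

\bibitem[HL26]{HL26}
Y.~Hou and Z.~Li.
Minimax rates for pointwise CATE estimation: the role of design smoothness.
arXiv:2610.18623, 2026.

\bibitem[HO16]{HO16}
Z.~He and A.~B. Owen.
Extensible grids: uniform sampling on a space-filling curve.
\emph{Journal of the Royal Statistical Society, Series B}, 78(4), 2016. arXiv:1406.4549.

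\bibitem[KBRW24]{KBRW24}
E.~H. Kennedy, S.~Balakrishnan, J.~M. Robins, and L.~Wasserman.
Minimax rates for heterogeneous causal effect estimation.
\emph{The Annals of Statistics}, 52(2):793--816, 2024.

\bibitem[LMXY22]{LMXY22}
T.~Li, C.~Meng, H.~Xu, and J.~Yu.
Hilbert curve projection distance for distribution comparison.
arXiv:2205.15059, 2022.

\bibitem[LN26]{LN26}
S.~Liu and M.~Neykov.
Global minimax rates for heterogeneous treatment effect estimation.
arXiv:2610.37496, 2026.

\bibitem[RLTV08]{RLTV08}
J.~Robins, L.~Li, E.~Tchetgen Tchetgen, and A.~van der Vaart.
Higher order influence functions and minimax estimation of nonlinear functionals.
In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS, 2008.

\bibitem[Ros12]{Ros12}
P.~R. Rosenbaum.
Optimal matching of an optimally chosen subset in observational studies.
\emph{Journal of Computational and Graphical Statistics}, 21(1), 2012.

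\bibitem[RTLV09]{RTLV09}
J.~Robins, E.~Tchetgen Tchetgen, L.~Li, and A.~van der Vaart.
Semiparametric minimax rates.
\emph{Electronic Journal of Statistics}, 3, 2009.

\bibitem[SGWH20]{SGWH20}
Y.~Shen, C.~Gao, D.~Witten, and F.~Han.
Optimal estimation of variance in nonparametric regression with random design.
\emph{The Annals of Statistics}, 48(6), 2020.

\bibitem[SY78]{SY78}
J.~Sacks and D.~Ylvisaker.
Linear estimation for approximately linear models.
\emph{The Annals of Statistics}, 6(5), 1978.

\bibitem[Tsy09]{Tsy09}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
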